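# Distribution-Free Lower Bounds on the Concentrated Investment Level of Assets with I.I.D. Return Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ assets with variances $s_i$ and $p\simeq\alpha N$ scenarios, $\alpha>1$, Shinzato's replica analysis of independent return rates gives the minimum-risk portfolio the concentrated investment level $q_w=\langle s^{-2}\rangle/\langle s^{-1}\rangle^2+1/(\alpha-1)\ge\alpha/(\alpha-1)$. We ask how far other return distributions can lower this value. The return paths of the assets are assumed to be independent and identically distributed, with an invertible sample covariance matrix. Their tails and their dependence across scenarios are arbitrary. If each path is a sign-symmetric vector multiplied by an independent volatility $\sqrt{s_i}$, with $\langle s^{-2}\rangle<\infty$, we prove that the replica value is an asymptotic lower bound in probability, attained by Gaussian returns. Without symmetry, we show that the bound $\alpha/(\alpha-1)$ fails for every $\alpha\ge2$, and that the best possible bound is $1+1/(4\alpha)+O(\alpha^{-3/2})$ as $\alpha\to\infty$.

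## I. Introduction

Markowitz's mean-variance model [1] explains why investors should diversify. When it is fitted to a limited number of scenarios, however, sampling noise makes its weights uneven. The concentrated investment level $q_w$, the mean square of weights whose mean is one, measures this effect.

Several authors have calculated the effect for $N$ assets and $p\simeq\alpha N$ scenarios. Pafka and Kondor found that noise inflates the true variance of the optimized portfolio by the factor $\alpha/(\alpha-1)$ [2]. Shinzato obtained the same value for $q_w$ with identical variances [3], and Tada et al. reexamined that setting with random matrices [4]. For independent return rates with non-identical variances $s_i$, Shinzato's replica analysis [5] gave

$$
q_w=\frac{\langle s^{-2}\rangle}{\langle s^{-1}\rangle^2}+\frac1{\alpha-1},\qquad 
q_s=\frac{\alpha}{(\alpha-1)\langle s^{-1}\rangle},\tag{1}
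$$

where $q_s=N^{-1}\sum_i s_iw_i^2$. He deduced the lower bound $q_w\ge\alpha/(\alpha-1)$.

Rigorous results are available for particular models. Bodnar et al. treated linear transforms of independent entries under moment assumptions [6]. El Karoui treated elliptical returns and found that risk is underestimated least in the Gaussian case [7]. The closest distribution-free result that we know comes from regression. Building on work of Mourtada [8], Holzmüller [9] showed, under second-moment and rank assumptions, that regressing a fresh vector in $\mathbf R^p$ on $N\le p$ independent copies gives coefficients of expected squared norm at least $N/(p+1-N)$.

These results do not tell us whether serial dependence, jumps or skewness can make the optimal portfolio more even than Eq. (1) predicts. Holzmüller's bound is an expectation for a fresh regression target, whereas $q_w$ is a ratio of two quadratic forms in the fixed budget vector. The distinction matters, because his bound needs no symmetry and we shall see that the corresponding bound for $q_w$ does.

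In this paper, we therefore consider i.i.d. return paths with any law for which the sample covariance matrix is invertible. We prove three results as $N\to\infty$.

1. For sign-symmetric paths multiplied by independent volatilities with $\langle s^{-2}\rangle<\infty$, both values in Eq. (1) are lower bounds in probability (Theorem 1).
2. Without symmetry, $1-1/q_w$ is asymptotically at least $1/[4(1+\sqrt{\alpha+2})^2]$ in probability (Theorem 2).
3. A market with one jump per asset violates $q_w\ge\alpha/(\alpha-1)$ for every $\alpha\ge2$, and matches Theorem 2 to leading order as $\alpha\to\infty$ (Theorem 3).

For large $\alpha$, asymmetry can thus reduce the excess $q_w-1$ by a factor of four and no more.

## II. Materials and Methods

### A. Mean-variance model

Let $x_i=(x_{i1},\dots,x_{ip})^{\rm T}$ be the return path of asset $i$. As in [5], we minimize

$$
\mathcal H(w|X)=\frac1{2N}\Big|\sum_{i=1}^Nw_ix_i\Big|^2\quad\text{subject to}\quad\sum_{i=1}^Nw_i=N .
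$$

Write $K=(x_i\cdot x_j)_{i,j\le N}$ and $e=(1,\dots,1)^{\rm T}$. If $K$ is invertible, the optimal portfolio and its concentrated investment level are

$$
w=\frac{NK^{-1}e}{e^{\rm T}K^{-1}e},\qquad q_w=\frac1N\sum_{i=1}^Nw_i^2 .\tag{2}
$$

Throughout, $N\to\infty$ and $p/N\to\alpha\in(1,\infty)$. The statement $Y_N\ge y-o_P(1)$ means that $P(Y_N<y-\delta)\to0$ for every $\delta>0$.

A **market** specifies, for each $N$, i.i.d. paths $x_1,\dots,x_N$ for which $K$ is almost surely invertible. Their law may depend on $N$, and no moments are assumed.

A market is **symmetric** if $x_i=\sqrt{s_i}\,\xi_i$, where

- the $s_i$ are i.i.d. from a fixed law on $(0,\infty)$, with averages denoted by $\langle\cdot\rangle$ and $\langle s^{-2}\rangle<\infty$;
- the $\xi_i\in\mathbf R^p$ are i.i.d. and independent of the $s_i$, and $-\xi_i$ has the same law as $\xi_i$.

The symmetry concerns only the sign of the whole path. If $E\xi_{i\mu}^2=1$, then $s_i$ is the variance of asset $i$. Both numerical experiments in [5] also draw the variances at random.

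We use the Efron–Stein inequality in the following form [10]. If a function of $n$ independent variables changes by at most $c$ when one variable is replaced, then its variance is at most $nc^2/2$.

### B. Resolvent analysis of symmetric markets

**Theorem 1.** *In every symmetric market,*

$$
q_w\ge\frac{\langle s^{-2}\rangle}{\langle s^{-1}\rangle^2}+\frac1{\alpha-1}-o_P(1),\qquad
q_s\ge\frac{\alpha}{(\alpha-1)\langle s^{-1}\rangle}-o_P(1).
$$

We first apply the Cauchy–Schwarz argument behind Welch's bound [11] to a resolvent. This step needs no symmetry.

**Lemma 1.** *For i.i.d. paths and $p\ge N\ge2$, put $F=(I+K)^{-1}$ and $f_k=N^{-1}E\operatorname{tr}F^k$. Then*

$$
(N-1)EF_{12}^2\ge\frac{(f_1-f_2-1/N)_+^2}{p/N-1+f_2+2/N}.\tag{3}
$$

*Proof.* Let $R=(I+\sum_{k\ge3}x_kx_k^{\rm T})^{-1}$, $R_1=(R^{-1}+x_1x_1^{\rm T})^{-1}$ and $R_2=(R_1^{-1}+x_2x_2^{\rm T})^{-1}$. By the Schur complement formula, the upper left $2\times2$ block of $F$ is the inverse of $(\delta_{ij}+x_i^{\rm T}Rx_j)_{i,j\le2}$. Hence

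$$
F_{12}^2\ge\frac{(x_1^{\rm T}Rx_2)^2}{(1+x_1^{\rm T}Rx_1)^2(1+x_2^{\rm T}Rx_2)^2}.
$$

Given $R$, the paths $x_1$ and $x_2$ are i.i.d. The conditional mean of the right-hand side is therefore $\operatorname{tr}A^2$, where

$$
A=E\left[\frac{R^{1/2}x_1x_1^{\rm T}R^{1/2}}{(1+x_1^{\rm T}Rx_1)^2}\,\middle|\,R\right].
$$

Cauchy–Schwarz gives $EF_{12}^2\ge(E\operatorname{tr}AR)^2/E\operatorname{tr}R^2$. Since $R_1x_1=Rx_1/(1+x_1^{\rm T}Rx_1)$, exchangeability gives

$$
E\operatorname{tr}AR=E\,x_1^{\rm T}R_1^2x_1=\frac{E\operatorname{tr}(R_1-R_1^2)}{N-1}\ge0 .
$$

The eigenvalues of $R_2$ are those of $F$ together with $p-N$ ones. By interlacing, each rank-one update lowers the trace of the resolvent, and that of its square, by an amount in $[0,1]$. Thus $E\operatorname{tr}(R_1-R_1^2)\ge N(f_1-f_2)-1$ and $E\operatorname{tr}R^2\le p-N+Nf_2+2$. This proves Eq. (3). ∎

Let $\nu_u$ be the spectral measure of $K$ at a unit vector $u$, and let $\bar\nu$ be the expected eigenvalue distribution of $K$. The following self-averaging property is proved in Appendix A.

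**Lemma 2.** *In a symmetric market, if $u$ is deterministic and $\sum_iu_i^4\to0$, then $\sup_z|\nu_u([0,z])-\bar\nu([0,z])|\to0$ in probability.*

*Proof of Theorem 1.* Put $\kappa=\langle s^{-2}\rangle/\langle s^{-1}\rangle^2$. For $u$ as in Lemma 2, we show that

$$
r:=\frac{u^{\rm T}K^{-2}u}{(u^{\rm T}K^{-1}u)^2}\ge\kappa+\frac1{\alpha-1}-o_P(1).\tag{4}
$$

We start from the identity $1-1/r=\min_{\tau>0}\int(1-\tau/\lambda)^2d\nu_u(\lambda)$. Fix $\theta>1$ and set $\psi(\lambda)=(1-\theta/(1+\lambda))^2$. For $t=(\theta-1)/\tau$, we have $\psi(t\lambda)\le(1-\tau/\lambda)^2$. The total variation of $\lambda\mapsto\psi(t\lambda)$ is finite and independent of $t$. Lemma 2 therefore gives

$$
1-\frac1r\ge\inf_{t>0}D(t)-o_P(1),\qquad D(t)=\int\psi(t\lambda)\,d\bar\nu(\lambda).\tag{5}
$$

Now take $F=(I+tK)^{-1}$, define $f_k$ accordingly, and put $m=\theta f_1$. Then

$$
D(t)=1-2m+\theta^2f_2=1-2m+\theta^2EF_{11}^2+\theta^2(N-1)EF_{12}^2 .
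$$

We need only consider $t$ with $D(t)\le1$. For these, $m^2\le\theta^2f_2\le2m$, so $m\le2$ and $\theta^2f_2\le4$. Lemma 1, applied to the paths $\sqrt t\,x_i$, yields

$$
\theta^2(N-1)EF_{12}^2\ge\frac{(m-4/\theta-\theta/N)_+^2}{p/N-1+4/\theta^2+2/N}.\tag{6}
$$

For the diagonal term, $F_{11}=1/(1+s_1a)$, where

$$
a=t\,\xi_1^{\rm T}\Big(I+t\sum_{k\ge2}x_kx_k^{\rm T}\Big)^{-1}\xi_1
$$

is independent of $s_1$. Put $\phi_k(a)=\langle(1+sa)^{-k}\rangle$. By monotone convergence, $a^k\phi_k(a)\to\langle s^{-k}\rangle$ as $a\to\infty$. Given $0<\kappa'<\kappa$, we can thus choose $a_0$, independent of $N$, $t$ and $\theta$, such that $\phi_2\ge\kappa'\phi_1^2$ on $[a_0,\infty)$.

Since $\phi_1$ is decreasing and $E\phi_1(a)^2\le EF_{11}^2\le f_2$,

$$
\theta E[\phi_1(a);\,a<a_0]\le\frac{\theta f_2}{\phi_1(a_0)}\le\frac4{\theta\phi_1(a_0)} .
$$

Also $m=\theta E\phi_1(a)$, so Jensen's inequality gives

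$$
\theta^2EF_{11}^2\ge\kappa'\theta^2E[\phi_1(a)^2;\,a\ge a_0]\ge\kappa'\Big(m-\frac4{\theta\phi_1(a_0)}\Big)_+^2 .\tag{7}
$$

The errors in Eqs. (6) and (7) are uniform in $t$ and in $m\in[0,2]$. With $Q=\kappa'+1/(\alpha-1)$, we obtain

$$
\liminf_{\theta\to\infty}\,\liminf_{N\to\infty}\,\inf_{t>0}D(t)\ge\min_m(1-2m+Qm^2)=1-\frac1Q .
$$

Combining this with Eq. (5) and letting $\kappa'\uparrow\kappa$ proves Eq. (4).

The choice $u=e/\sqrt N$ gives the bound on $q_w$. For $q_s$, put

$$
\tau_N=\frac1N\sum_is_i^{-1},\qquad u_i=(N\tau_Ns_i)^{-1/2}.\tag{8}
$$

By Eq. (2), $\tau_Nq_s$ is the ratio in Eq. (4) for this $u$ and the Gram matrix of the $\xi_i$. The law of large numbers gives $\tau_N\to\langle s^{-1}\rangle$ and $\sum_iu_i^4\to0$. We condition on the $s_i$ and apply Eq. (4) to the market with paths $\xi_i$, for which $\kappa=1$. ∎

### C. Projection analysis of general markets

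Without symmetry, the budget vector can be aligned with particular eigenvectors of $K$, and Lemma 2 is unavailable. We work instead with the optimality conditions.

**Theorem 2.** *In every market,*

$$
1-\frac1{q_w}\ge\frac1{4(1+\sqrt{\alpha+2})^2}-o_P(1).
$$

The main tool is a Welch-type inequality for the bounded function

$$
\omega(t)=\frac{t^2}{1+t^2}.
$$

Bounds for the power energies $\sum|B_{ij}|^q$ of low-rank matrices are given in [11–13]. We need an energy to which a few very large entries contribute little. The proof is in Appendix B.

**Lemma 3.** *(a) Every real $n\times n$ matrix $B$ with unit diagonal and rank at most $p$, symmetric or not, satisfies*

$$
\sum_{i\ne j}\omega(B_{ij})\ge\frac{n(n-p)}{2p}.
$$

*(b) Let $(\eta,v)$ and $(\eta',v')$ be i.i.d. in $\mathbf R^p\times\mathbf R^p$. If $\rho=(\eta\cdot v)^2\le1$ and $\rho'=(\eta'\cdot v')^2$, then*

$$
E[\rho'\,\omega(\eta\cdot v')]\ge\frac{(E\rho)^2}{2p}.
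$$

As in the ghost-sample method of statistical learning theory, we extend the market to i.i.d. paths $x_1,\dots,x_M$, where $M\ge2N$. For $1\le a\le N$, let

$$
V_a=\operatorname{span}\{x_i-x_j:i,j\le a\},
$$

and let $P_a$ be the orthogonal projection of $\mathbf R^M$ onto $\{(\eta\cdot x_j)_{j\le M}:\eta\in V_a\}$. These projections increase with $a$, and $\operatorname{tr}P_a=a-1$. Moreover,

$$
(P_a)_{jj}=\max_{\eta\in V_a\setminus\{0\}}\frac{(\eta\cdot x_j)^2}{\sum_{k\le M}(\eta\cdot x_k)^2},\tag{9}
$$

where an empty maximum is zero. Let $h_a$ be the common value of $E(P_a)_{jj}$ for $j>a$.

**Lemma 4.** *With $M'=M+N+2$, we have, for $1\le a\le N$,*

$$
h_a\ge\frac a{2(p+M')}-\frac1{M'} .
$$

*Proof.* Fix $a\ge2$, and condition on the paths indexed by $C=\{1,\dots,M-1\}\setminus\{a\}$. The remaining paths $x_a$ and $x_M$ are i.i.d. Define

$$
\ell(x)=\max_{\eta\in V_{a-1}\setminus\{0\}}\frac{(\eta\cdot x)^2}{\sum_{k\in C}(\eta\cdot x_k)^2},\qquad g(x)=\frac1{1+\ell(x)},\qquad v(x)=\sqrt{g(x)}\,x .
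$$

Equip $V_a$ with the positive definite form $\sum_{k<M}(\eta\cdot x_k)^2$. Let $\eta(x_a)\in V_a$ be a unit vector orthogonal to $V_{a-1}$ for this form. Given the conditioning, it depends on $x_a$ alone. Put $\rho(x)=(\eta(x)\cdot v(x))^2$, so that $\rho\le g\le1$.

Let $\ell_0\le\ell(x_M)$ be the maximum defining $\ell(x_M)$ when the index $a$ is added to $C$, and put $z=\eta(x_a)\cdot x_M$. By Eq. (9) and orthogonality,

$$
(P_a)_{MM}-(P_{a-1})_{MM}=\frac{\ell_0+z^2}{1+\ell_0+z^2}-\frac{\ell_0}{1+\ell_0}=\frac{z^2}{(1+\ell_0)(1+\ell_0+z^2)} .
$$

Replacing $\ell_0$ by $\ell(x_M)$ shows that this is at least $g(x_M)\,\omega(\eta(x_a)\cdot v(x_M))$. We use $g\ge\rho$, apply Lemma 3(b), and remove the conditioning by Jensen's inequality:

$$
h_a-h_{a-1}\ge\frac{(E\rho)^2}{2p}\ge\frac{2E\rho-1}{2p}.\tag{10}
$$

To estimate $E\rho$, let $P'_a$ be the projections defined from the first $M-1$ paths. Then

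$$
(\eta(x_a)\cdot x_a)^2=(P'_a)_{aa}-(P'_{a-1})_{aa},\qquad 1-g(x_a)=(P'_{a-1})_{aa},
$$

and consequently $\rho(x_a)\ge(P'_a)_{aa}-2(P'_{a-1})_{aa}$.

By Eq. (9), deleting $x_M$ can only increase the other diagonal entries. Exchangeability and the traces of the projections therefore give

$$
E(P'_a)_{aa}\ge\frac{a-1-(M-a)h_a}a,\qquad (M-a)E(P'_{a-1})_{aa}\le(M-a+1)h_{a-1}.
$$

Since $M-a\ge a$ and $h_{a-1}\le h_a$, it follows that

$$
E\rho\ge1-\frac{1+(M+a+2)h_a}a\ge1-\frac{M'H_a}a,\qquad H_a:=h_a+\frac1{M'} .
$$

Equation (10) becomes

$$
\Big(1+\frac{M'}{pa}\Big)H_a\ge H_{a-1}+\frac1{2p}.
$$

The sequence $a/[2(p+M')]$ satisfies this recursion with equality, and its first term is smaller than $H_1=1/M'$. Induction completes the proof. ∎

*Proof of Theorem 2.* Take $M=\lceil\gamma N\rceil$ with fixed $\gamma\ge2$. Let $\chi\in\mathbf R^M$ be the indicator of $\{1,\dots,N\}$, and extend $w$ by zeros. Optimality means that $\sum_jw_jx_j$ is orthogonal to $V_N$, that is, $P_Nw=0$. Hence

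$$
N\Big(1-\frac1{q_w}\Big)=\Big|\chi-\frac w{q_w}\Big|^2\ge\chi^{\rm T}P_N\chi .\tag{11}
$$

Fix an integer $L\ge2$, and put $a_k=\lfloor kN/L\rfloor$, $P_0=0$ and $h_0=0$. For a given $1\le k<L$, write

$$
a=a_k,\qquad n=N-a,\qquad m=M-a,\qquad\Delta=P_{a_k}-P_{a_{k-1}} .
$$

The matrix $\Delta$ is an orthogonal projection. Let $S$ be a uniform $n$-subset of $\{a+1,\dots,M\}$, independent of the paths, and let $\chi_S$ be the indicator of $\{1,\dots,a\}\cup S$. By exchangeability, $\chi^{\rm T}\Delta\chi$ has the same law as $G(S)=\chi_S^{\rm T}\Delta\chi_S$.

On the last $m$ coordinates, the covariance matrix of $\chi_S$ is $n(m-n)/[m(m-1)]$ times the projection onto the vectors with zero sum. Therefore

$$
E_SG\ge\frac{n(m-n)}{m(m-1)}\Big(\sum_{j>a}\Delta_{jj}-1\Big).\tag{12}
$$

To control the fluctuation in $S$, we use the spectral gap of the Bernoulli–Laplace model [14]. It states that, for every function $G$ on the $n$-subsets of an $m$-set,

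$$
\operatorname{Var}_SG\le\frac1mE_S\sum_{i\in S,\,j\notin S}\big(G(S)-G(S\cup\{j\}\setminus\{i\})\big)_+^2 .
$$

In our case, convexity bounds each summand by $(d_i-d_j)^2$, where $d=2\Delta\chi_S$. The sum is at most $m|d|^2\le4mN$, so $\operatorname{Var}_SG\le4N$.

To control the fluctuation in the paths, replace one path $x_j$ by $x'_j$. Consider the vectors $\eta$ in the span of the differences not involving $j$ that also satisfy $\eta\cdot x_j=\eta\cdot x'_j$. They give a common subspace of codimension at most two in the old and new ranges of $P_a$. Any partial trace of $P_a$ thus changes by at most two, and the same holds for $P_{a_{k-1}}$. Efron–Stein gives

$$
\sum_{j>a}\Delta_{jj}=m(h_{a_k}-h_{a_{k-1}})+O_P(\sqrt N).
$$

Since $(m-n)/(m-1)\ge1-1/\gamma$, Eq. (12) and these two estimates imply

$$
\chi^{\rm T}\Delta\chi\ge\Big(1-\frac1\gamma\Big)(N-a_k)(h_{a_k}-h_{a_{k-1}})-O_P(\sqrt N).
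$$

We sum over $k<L$, discard the nonnegative last block, and sum by parts. Equation (11) and Lemma 4 give

$$
1-\frac1{q_w}\ge\frac{1-1/\gamma}N\sum_{k=1}^{L-1}(a_{k+1}-a_k)h_{a_k}-o_P(1)\ge\frac{(1-1/\gamma)(1-1/L)}{4(\alpha+\gamma+1)}-o_P(1).
$$

Finally, take $\gamma=1+\sqrt{\alpha+2}$ and let $L\to\infty$. ∎

### D. Interpretation of the two bounds

**(a) True risk.** If $E\xi_{i\mu}^2=1$, then $Nq_s$ is the variance of the portfolio's return in a new, independent scenario. The smallest value of $q_s$ over all feasible portfolios tends to $1/\langle s^{-1}\rangle$. Theorem 1 thus shows that no symmetric market improves on the inflation factor $\alpha/(\alpha-1)$ of [2].

**(b) Correlated assets.** The theorems hold along every sequence of laws, so the exceptional probabilities tend to zero uniformly in the law of the paths (of $\xi_i$, in Theorem 1). They therefore remain true if the assumptions hold conditionally on a state of the market, with the law of $s_i$ fixed in Theorem 1. For example, Theorem 2 covers factor models with i.i.d. loadings and noise paths, however many factors there are.

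**(c) Invertibility.** It suffices that $K$ be invertible with probability tending to one. Adding sufficiently small Gaussian noise to $x_i$, or to $\xi_i$, then makes $K$ almost surely invertible and changes $q_w$ and $q_s$ by $o_P(1)$.

**(d) The common law is needed.** Let $x_i$ be row $i$ of a Hadamard matrix multiplied by an independent random sign. These assets are independent and symmetric, with unit variances, but their paths have different laws. Here $K=pI$ and $q_w=1$.

## III. Discussion

We now test the sharpness of the bounds on two markets, using a standard fact about Gaussian regression. Let $Z$ be a $d\times N$ standard Gaussian matrix, let $U\subset\mathbf R^N$ be a subspace of dimension $r<d$, and let $v\perp U$. The minimizer $z\in U$ of $|Z(v+z)|$ has a rotation-invariant law in $U$, and

$$
|z|^2\overset{d}{=}|v|^2\,\frac{\chi^2_r}{\chi^2_{d-r+1}},\tag{13}
$$

with independent chi-square variables. Indeed, given the Wishart matrix $W$ formed from the restriction of $Z$ to $U$, the vector $z$ is centered Gaussian with covariance $|v|^2W^{-1}$. Also, $|y|^2/(y^{\rm T}W^{-1}y)\sim\chi^2_{d-r+1}$ for every fixed $y\ne0$ [15].

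### A. Case 1: Gaussian returns

We include this known case for completeness. Let the $\xi_i$ be standard Gaussian, take $\tau_N$ and $u$ from Eq. (8), and put $T=\operatorname{diag}(s_i^{-1})$. The budget constraint allows us to write $\sqrt{s_i}\,w_i=\sqrt{N/\tau_N}\,(u_i+z_i)$ with $z\perp u$. Then

$$
q_s=\frac{1+|z|^2}{\tau_N},\qquad q_w=\frac{(u+z)^{\rm T}T(u+z)}{\tau_N}.
$$

By Eq. (13), $|z|^2\to1/(\alpha-1)$ in probability, and the direction of $z$ is uniform in $u^\perp$. Almost surely, $u^{\rm T}Tu\to\langle s^{-2}\rangle/\langle s^{-1}\rangle$, $\operatorname{tr}T^2=O(N)$ and $|Tu|^2=O(\sqrt N)$. Hence $z^{\rm T}Tz\to\langle s^{-1}\rangle/(\alpha-1)$ and $u^{\rm T}Tz\to0$ in probability.

This gives Eq. (1). Theorem 1 is therefore sharp for every $\alpha>1$ and every admissible law of the variances.

### B. Case 2: One jump per asset

We next construct a market in which each asset suffers one large loss at a random time. Two assets that jump together share the weight that a single asset would receive. For large $\alpha$, this affects a fraction of about $1/\alpha$ of the assets and moves each of their weights by about $1/2$. This is the source of the constant $1/4$.

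**Theorem 3.** *Let $1\le b<\alpha$, and put*

$$
y=\frac1{\alpha-b},\qquad\delta=1-\frac{1-e^{-y}}y,\qquad q_0=\frac{ye^y}{(e^y-1)^2}\sum_{n\ge1}\frac{y^n}{n\,n!}.
$$

*There is a market with $Ex_{i\mu}=0$ and $Ex_{i\mu}^2=1$ in which $q_w\to q_0\,b/(b-\delta)$ in probability. For $\alpha\ge2$ and $b=1$, this limit is smaller than $\alpha/(\alpha-1)$. For $b=\sqrt\alpha$, it is at most $1+1/(4\alpha)+O(\alpha^{-3/2})$ as $\alpha\to\infty$.*

*Proof.* Put $d=\lceil bN\rceil$ and $m=p-d$, so that $N/m\to y$. Choose independent uniform times $c_i\in\{1,\dots,m\}$ and independent standard Gaussian vectors $\zeta_i\in\mathbf R^d$. With $\mathbf e_c$ the coordinate vectors of $\mathbf R^m$ and $\mathbf 1$ their sum, set

$$
x_i=\big(\mathbf 1/m-\mathbf e_{c_i},\ \epsilon\zeta_i\big).
$$

These paths are centered and i.i.d. They are almost surely linearly independent for $\epsilon>0$, because $d\ge N$. Any covariance matrix is orthogonally similar to one with constant diagonal. A deterministic rotation and rescaling of $\mathbf R^p$ therefore makes all the variances one, without changing $w$.

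Let $n_c$ be the number of assets with $c_i=c$, let $W_c$ be their total weight, and let $k$ be the number of occupied times. The risk is proportional to $\mathcal A(w)+\epsilon^2\mathcal B(w)$, where

$$
\mathcal A(w)=\sum_c(W_c-N/m)^2,\qquad\mathcal B(w)=\Big|\sum_iw_i\zeta_i\Big|^2 .
$$

The feasible minimizers of $\mathcal A$ are the portfolios with $W_c=N/k$ at every occupied time. Let $w^0$ minimize the positive definite form $\mathcal B$ among them. The optimal portfolio $w^\epsilon$ satisfies

$$
\mathcal B(w^\epsilon)\le\mathcal B(w^0),\qquad\mathcal A(w^\epsilon)\le\mathcal A(w^0)+\epsilon^2\mathcal B(w^0).
$$

Thus $w^\epsilon\to w^0$ almost surely as $\epsilon\to0$ with $N$ fixed. Choose a deterministic $\epsilon_N>0$ so small that the two concentrated investment levels differ by at most $1/N$ with probability at least $1-1/N$.

Write $w^0=v+z$, where $v_i=N/(kn_{c_i})$. The vector $z$ lies in the space $U$ of vectors whose sum over each group of assets is zero. This space has dimension $N-k$ and is orthogonal to $v$. The Poisson limit of $n_c$ and Efron–Stein give, in probability,

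$$
\frac km\to1-e^{-y},\qquad\frac1m\sum_{c:\,n_c>0}\frac1{n_c}\to e^{-y}\sum_{n\ge1}\frac{y^n}{n\,n!}.
$$

Hence $(N-k)/N\to\delta$ and $|v|^2/N\to q_0$. Conditionally on the times, Eq. (13) gives $|z|^2/|v|^2\to\delta/(b-\delta)$. This proves the stated limit.

For $y\le1$, the inequality $\sum_{n\ge3}1/(n\,n!)<1/12$ and the series for $\cosh y$ give

$$
q_0=\frac{\sum_{n\ge1}y^{n-1}/(n\,n!)}{(2\cosh y-2)/y^2}\le\frac{1+y/4+y^2/12}{1+y^2/12}\le1+\frac y4 .
$$

If $b=1$ and $\alpha\ge2$, then $y=1/(\alpha-1)\le1$. Using $y/(1-e^{-y})\le1+y/2+y^2/12$, we bound the limit by

$$
\Big(1+\frac y4\Big)\Big(1+\frac y2+\frac{y^2}{12}\Big)\le1+\frac{47}{48}y<\frac\alpha{\alpha-1}.
$$

If $b=\sqrt\alpha$, then $y=1/\alpha+O(\alpha^{-3/2})$ and $\delta/b\le y/(2b)=O(\alpha^{-3/2})$, which gives the last assertion. ∎

The return rates in this market are dependent across scenarios, so the example does not contradict the calculation in [5].

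Let $q^*(\alpha)$ be the largest number such that $q_w\ge q^*(\alpha)-o_P(1)$ in every market. Theorems 2 and 3 together give

$$
q^*(\alpha)=1+\frac1{4\alpha}+O(\alpha^{-3/2})\qquad(\alpha\to\infty).\tag{14}
$$

## IV. Conclusion

We have examined how far the concentrated investment level in [5] can be lowered when the return paths are i.i.d. but otherwise unrestricted. Among symmetric markets it cannot be lowered at all: both replica values in Eq. (1) are exact asymptotic minima. Among all markets, the bound $\alpha/(\alpha-1)$ fails for $\alpha\ge2$, and Eq. (14) gives its replacement with the sharp leading constant for large $\alpha$.

We have not determined $q^*(\alpha)$ at fixed $\alpha$. In particular, the bound of Theorem 2 stays finite as $\alpha\downarrow1$, and we do not know whether $q_w\ge\alpha/(\alpha-1)-o_P(1)$ holds without symmetry when $\alpha$ is close to one.

## V. Appendix

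### A. Self-averaging of the spectral measure

We prove Lemma 2. Let $\Pi$ be the spectral projection of $K$ for an interval $[0,z]$ or $[0,z)$. Multiplying the paths by independent uniform signs $\sigma_i$ preserves their law. Hence $u^{\rm T}\Pi u$ has the same law as

$$
\sum_iu_i^2\Pi_{ii}+\sum_{i\ne j}\sigma_i\sigma_ju_iu_j\Pi_{ij}.
$$

By exchangeability, the mean of the first sum is the $\bar\nu$-measure of the interval. The second sum has mean zero given $\Pi$, and its second moment is at most $2E\Pi_{12}^2\le2/(N-1)$.

By interlacing, replacing one path changes $\operatorname{tr}\Pi$ by at most one, a standard argument used for example in [16]. Thus $\operatorname{Var}(\operatorname{tr}\Pi)\le N/2$, and $\operatorname{Cov}(\Pi_{11},\Pi_{22})\le1/[2(N-1)]$. Altogether,

$$
\operatorname{Var}(u^{\rm T}\Pi u)\le\sum_iu_i^4+\frac3{N-1}\to0,
$$

uniformly in the interval. Apply Chebyshev's inequality to both types of interval at the $k/L$ quantiles of $\bar\nu$, for $1\le k<L$. By monotonicity, the supremum in Lemma 2 is at most $1/L+o_P(1)$. Since $L$ is arbitrary, the lemma follows. ∎

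### B. A Welch-type bound by volume sampling

We prove Lemma 3(a) by induction on $n$, the case $n\le p$ being trivial. Let $n>p$, let $b_i$ be row $i$ of $B$, and let $\Pi$ be the orthogonal projection onto the row space. Its rank $r$ satisfies $1\le r\le p$.

We use the determinantal, or volume-sampling, measure [17]. This is the law of a random set $S\subset\{1,\dots,n\}$ with exactly $r$ elements such that $P(T\subset S)=\det\Pi_T$ for every index set $T$, where $\Pi_T$ is the principal submatrix. Since $0\preceq I-\Pi\preceq I-b_ib_i^{\rm T}/|b_i|^2$, we have, for $j\ne i$,

$$
P(i,j\notin S)=\det(I-\Pi)_{\{i,j\}}\le1-\frac{1+B_{ij}^2}{|b_i|^2}.
$$

The expected energy removed by deleting the rows and columns in $S$ is therefore

$$
\sum_{i\ne j}\omega(B_{ij})\,P(i\in S\text{ or }j\in S)\ge\sum_{i\ne j}\frac{B_{ij}^2}{|b_i|^2}=\sum_i\Big(1-\frac1{|b_i|^2}\Big)\ge\sum_i(1-\Pi_{ii})=n-r .
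$$

The remaining matrix has size $n-r$, unit diagonal and rank at most $p$. By induction,

$$
\sum_{i\ne j}\omega(B_{ij})\ge n-r+\frac{(n-r)(n-r-p)}{2p}=\frac{(n-r)(n-r+p)}{2p}\ge\frac{(n-p)n}{2p}.
$$

This proves (a). Equality holds for $p$ equal diagonal blocks filled with ones.

For (b), we may assume $E\rho>0$. Reweight the law of $(\eta,v)$ by $\rho/E\rho$, and draw $n$ independent pairs from the new law. Apply (a) to $B_{ij}=(\eta_i\cdot v_j)/(\eta_i\cdot v_i)$, take expectations, and let $n\to\infty$. In terms of the original law, this gives

$$
E\Big[\rho\rho'\,\omega\Big(\frac{\eta\cdot v'}{\eta\cdot v}\Big);\ \rho>0\Big]\ge\frac{(E\rho)^2}{2p}.
$$

Finally, $\rho\,\omega(t)\le\omega(\sqrt\rho\,t)$ for $0\le\rho\le1$, which proves (b). ∎

## References

[1] H. Markowitz, J. Finance **7**, 77 (1952).

[2] S. Pafka and I. Kondor, Physica A **319**, 487 (2003).

[3] T. Shinzato, PLoS One **10**, e0133846 (2015).

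[4] D. Tada, H. Yamamoto and T. Shinzato, arXiv:1709.04620 (2017).

[5] T. Shinzato, *Portfolio optimization problem with non-identical variances of asset returns using statistical mechanical informatics*, arXiv:1605.06843 (2016).

[6] T. Bodnar, N. Parolya and W. Schmid, Eur. J. Oper. Res. **266**, 371 (2018).

[7] N. El Karoui, Ann. Statist. **38**, 3487 (2010); SIAM J. Financial Math. **4**, 737 (2013).

[8] J. Mourtada, Ann. Statist. **50**, 2157 (2022).

[9] D. Holzmüller, *On the universality of the double descent peak in ridgeless regression*, ICLR (2021), arXiv:2010.01851.

[10] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[11] L. R. Welch, IEEE Trans. Inf. Theory **20**, 397 (1974).

[12] A. Glazyrin and J. Park, *Repeated minimizers of p-frame energies*, arXiv:1901.06096 (2019).

[13] Y. Lavi, *Vector packing and sharp bounds for matrices of bounded rank*, arXiv:2612.02539 (2026).

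[14] P. Diaconis and M. Shahshahani, SIAM J. Math. Anal. **18**, 208 (1987).

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982), Sec. 3.2.

[16] A. Guntuboyina and H. Leeb, Electron. Commun. Probab. **14**, 334 (2009).

[17] R. Lyons, Publ. Math. IHÉS **98**, 167 (2003).
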